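\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dif}{\mathrm{d}}

\title{Incentive Compatibility among Many Ex-Ante Constrained Players:\\
The Limits of Auto-Bidding under Budgets, and Mechanisms beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ni and Tang showed that, seen from one ex-ante constrained player, every incentive compatible (IC) mechanism is an auto-bidding mechanism. We study a platform with $n$ players and no prior, which fixes one truthful auction and computes all multipliers from the reports. For utility maximizers with budgets whose reports have a joint density, we characterize, over arbitrary outcome spaces with linear values, the auctions on which such auto-bidding can be IC: they are exactly the auctions without a \emph{feedback loop}. With one item per round, none of them guarantees more than $1/n$ of the optimal liquid welfare. Other mechanisms do far better. For one item per round and additive values, we give a prior-free dominant-strategy mechanism with ratio $O(\log^2 n)$ when values, budgets, ROI targets and the choice between value and utility maximization are all private. For value maximizers with ROI constraints and no budgets, we give one that earns an $\Omega(1/\log^* n)$ fraction of the first-best revenue. All constraints are evaluated ex ante, including over the mechanism's own randomness.
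\end{abstract}

\section{Introduction}

An advertiser's budget or return-on-investment (ROI) target applies to a whole campaign, so it is a constraint on an expectation. Ni and Tang \cite{NT} characterized incentive compatibility for a player with such an ex-ante constraint: the mechanism offers her a menu, and chooses from it on her behalf with a single multiplier. They read this as a justification of the architecture used in practice, in which auto-bidders scale the advertisers' values and submit them to a truthful auction.

Their theorem holds the rest of the market fixed. A platform that honors every contract without a prior cannot do so. When one advertiser changes her report, her rivals' spending changes, their multipliers are recomputed, and her own prices move. The usual remedy of prior-free design, a lottery over simple truthful mechanisms, also fails. Suppose an item is offered for free with probability $1/2$ and at price $2$ otherwise. Consider a value maximizer with value $1$ who may not pay more than the value she receives. She is truthful under each offer. Under the lottery she doubles her value by overbidding, and her constraint still holds. So there are two questions. On which auctions is auto-bidding incentive compatible for the whole market? And is it still without loss of generality?

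We answer both for budget-constrained markets. Section \ref{sec:loop} shows, for utility maximizers with budgets and reports with a joint density, that a truthful auction supports incentive compatible auto-bidding if and only if it has no feedback loop. The auction may be multi-dimensional, asymmetric and discontinuous, and the platform may select equilibria as it likes. Section \ref{sec:welfare} deduces that, with one item per round, incentive compatible auto-bidding has no better worst-case guarantee than giving the item to a random player. The last two sections leave the architecture, still with one item per round. Section \ref{sec:mixed} obtains an $O(\log^2 n)$ approximation of liquid welfare for a class that contains both examples of \cite{NT}, with every parameter private. Hence auto-bidding on a fixed auction loses a factor $\Omega(n/\log^2 n)$ in its guarantee. Section \ref{sec:roi} obtains an $O(\log^* n)$ approximation of first-best revenue for ROI-constrained value maximizers without budgets. The constant there is large, and we do not know whether either upper bound is optimal. Our impossibility results do not cover markets that contain only value maximizers.

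\section{Related works}

The optimality of uniform bid scaling in truthful auctions is due to Aggarwal, Badanidiyuru and Mehta \cite{ABM}. Conitzer et al.\ \cite{SPPE} defined pacing equilibria and gave a second-price example in which misreporting values pays. Alimohammadi, Mehta and Perlroth \cite{AMP} showed that value maximizers can gain by misreporting their constraints in symmetric scale-invariant truthful auctions. Li and Tang \cite{LT} studied cascades of multiplier changes in second-price auctions, and remarked informally that truthful reporting is safe only when the other bidders are insensitive to bids. Theorem \ref{thm:loop} gives an exact condition, for all truthful auctions. Its first-order argument and its acyclicity conclusion are in the spirit of Satterthwaite and Sonnenschein \cite{SS}, whose result is local and concerns differentiable nonbossy mechanisms.

Liquid welfare was introduced by Dobzinski and Paes Leme \cite{DP}. For heterogeneous goods with private values and budgets, the truthful approximations in \cite{LX,FLP} use random sampling, and their constant ratios need a large market. The same holds for the revenue guarantee of Lu, Xu and Zhang \cite{LXZ} for additive value maximizers. These mechanisms impose the constraints separately for each outcome of their coins, which does not imply incentive compatibility under ex-ante constraints. Balseiro et al.\ \cite{BDMMZ} and Liu, Shen and Wang \cite{LSW} obtain optimal or constant-factor revenue from many value maximizers when either the values or the constraints are public. We know of no earlier prior-free polylogarithmic guarantee for ex-ante constrained players when both are private.

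Our mechanisms borrow several tools. Section \ref{sec:mixed} uses the idea of Cole, Gkatzelis and Goel \cite{CGG} of charging an externality by discarding part of a bundle, together with a smoothed form of the convex program for first-price pacing \cite{FPPE}. Section \ref{sec:roi} uses throttling equilibria \cite{CKK}, a greatest-element argument as in \cite{FPPE}, and shares modeled on airport cost sharing \cite{LO}. Running one shadow market for each player and then proving joint feasibility is an idea from auctions with interdependent values \cite{EFMM}.

\section{Model}\label{sec:model}

There are $n\ge2$ players. A \emph{round} is a point of $[0,1]$, and $\E$ is the expectation over a uniformly random round. The values of player $i$ are a bounded measurable function $v_i:[0,1]\to\R_{\ge0}^d$. Her outcome is a measurable allocation $x_i:[0,1]\to[0,1]^d$ and an expected payment $t_i$. As in \cite{NT}, lotteries are encoded in $x_i$ and $t_i$. Her \emph{type} is $(v_i,B_i,c_i)$, with a budget $B_i>0$ and a weight $c_i\in[0,1]$. Writing $y_i=\E[v_i\cdot x_i]$, her utility is
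\[
 y_i-c_it_i\quad\text{if } t_i\le\min\{B_i,y_i\},\qquad -\infty\quad\text{otherwise.}
\]
An ROI target $\gamma\ge0$ is absorbed by dividing the values by $1+\gamma$. The model includes:
\begin{itemize}
\item \emph{Utility maximizer with a budget}: $c_i=1$. The condition $t_i\le y_i$ then only excludes outcomes of negative utility. With an ROI target, $c_i=1/(1+\gamma)$.
\item \emph{Value maximizer with an ROI constraint}: $c_i=0$. She has \emph{no budget} if $B_i>\E\|v_i\|_1$.
\end{itemize}

A mechanism maps the reported types to outcomes, and has no prior. The mechanisms we construct use the reported values only through their joint distribution and their realization in the current round.

\begin{define}
A mechanism is \emph{incentive compatible} for a class of types if, whatever the others report, the true report gives each player nonnegative utility, and at least the utility of any other report in the class.
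\end{define}

We say there is \emph{one item per round} if $d=1$ and allocations must satisfy $\sum_ix_i\le1$ in every round. This includes the sale of any number of heterogeneous divisible goods to additive players. The \emph{liquid welfare} is $\sum_i\min\{B_i,y_i\}$. Its maximum over all allocations is $\OPT$, which is also the first-best revenue. A mechanism has \emph{ratio} $\lambda$ if its liquid welfare under true reports is always at least $\OPT/\lambda$.

\section{Auto-bidding and feedback loops}\label{sec:loop}

In this section and the next, all players are utility maximizers with budgets. A profile is \emph{regular} if $(v_1,\dots,v_n)$ has a joint density on $\R^{nd}$, so that ties play no role. In these two sections, mechanisms need only be defined on regular profiles, and incentive compatibility compares only regular profiles.

A \emph{truthful auction} consists of Borel maps $x_i:(0,\infty)^{nd}\to[0,1]^d$ and $p_i:(0,\infty)^{nd}\to\R$ such that $0\le p_i(b)\le b_i\cdot x_i(b)$ and
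\[
 h_i(b)\coloneqq b_i\cdot x_i(b)-p_i(b)\ \ge\ b_i\cdot x_i(b_i',b_{-i})-p_i(b_i',b_{-i})\qquad\text{for all } b,\,b_i'.
\]
The set of feasible outcomes is arbitrary.

\begin{define}
An \emph{auto-bidding mechanism} on a fixed truthful auction selects, for each regular profile, multipliers $\alpha\in(0,1]^n$ such that
\[
 P_i(\alpha)\coloneqq\E\,p_i(\alpha_1v_1,\dots,\alpha_nv_n)\le B_i,\quad\text{with equality if }\alpha_i<1,
\]
and runs the auction on the bids $\alpha_iv_i$ in every round.
\end{define}

A function $g$ of the bids \emph{ignores $b_j$} if it is almost everywhere equal to a function of $b_{-j}$. It \emph{ignores the scale of $b_j$} if, for every $s>0$, $g(sb_j,b_{-j})=g(b)$ almost everywhere. Otherwise it \emph{depends on} $b_j$, or on the scale of $b_j$. For $d=1$ the two notions agree.

\begin{define}
A \emph{feedback loop} is a sequence of distinct players $i_0,\dots,i_k$, with $k\ge1$, such that
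\begin{enumerate}
\item $p_{i_1}$ depends on $b_{i_0}$;
\item $p_{i_m}$ depends on the scale of $b_{i_{m-1}}$ for $2\le m\le k$;
\item $h_{i_0}$ depends on the scale of $b_{i_k}$.
\end{enumerate}
\end{define}

\begin{theorem}\label{thm:loop}
For utility maximizers with budgets and regular profiles, a truthful auction supports an incentive compatible auto-bidding mechanism if and only if it has no feedback loop.

If it has one, there is a profile with independent, smoothly distributed values at which every auto-bidding mechanism on it fails: a player whose budget is slack gains by multiplying one coordinate of her values by a constant.
\end{theorem}

For example, a symmetric auction with $d=1$ qualifies only if each player's payment ignores all other bids. The proof needs two lemmas. Write the bids in logarithmic coordinates, so that scalings become translations. Let $D_{j,\ell}$ be the distributional derivative in $\ln b_{j,\ell}$, and let $D_j=\sum_\ell D_{j,\ell}$. A locally bounded $g$ ignores $b_j$ exactly when $D_{j,\ell}g=0$ for all $\ell$. It ignores the scale of $b_j$ exactly when $D_jg=0$.

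\begin{lemma}\label{lem:basic}
In a truthful auction:
\begin{enumerate}
\item[(a)] $p_i(sb_i,b_{-i})$ is nondecreasing in $s$ and tends to $0$ as $s\downarrow0$.
\item[(b)] If $h_i$ ignores the scale of $b_j$, where $j\ne i$, then so do $x_i$ and $p_i$.
\item[(c)] Let $G$ be the graph with an edge $j\to i$ whenever $j\ne i$ and $p_i$ depends on the scale of $b_j$. Every directed cycle of $G$ is a feedback loop.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $y(s)=b_i\cdot x_i(sb_i,b_{-i})$ and $p(s)=p_i(sb_i,b_{-i})$. For $s<s'$, truthfulness gives
\[
 s\,(y(s')-y(s))\le p(s')-p(s)\le s'(y(s')-y(s)).
\]
So $y$ and $p$ are nondecreasing. Also $0\le p(s)\le s\|b_i\|_1$, which proves (a). The function $h_i$ is convex in $b_i$ with subgradient $x_i$. Hence $x_i$ is its distributional gradient in $b_i$, and $p_i=b_i\cdot x_i-h_i$. This proves (b). For (c), dependence on the scale of a bid implies dependence on the bid, and (b) supplies the third condition.
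\end{proof}

\begin{lemma}\label{lem:test}
Let $\Lambda_1,\dots,\Lambda_S$ be nonzero distributions on $(\R^d)^n$. There are smooth, compactly supported probability densities $\psi_1,\dots,\psi_n$ on $\R^d$ such that $\langle\Lambda_s,\psi_1\otimes\dots\otimes\psi_n\rangle\ne0$ for all $s$.
\end{lemma}
\begin{proof}
Tensor products span a dense space of test functions, and every real test function is a difference of nonnegative ones. So each $\Lambda_s$ is nonzero on some product $\bigotimes_j\psi_j^s$ of densities. The polynomial
\[
 \lambda\mapsto\Big\langle\Lambda_s,\ \bigotimes_j\sum_{s'}\lambda_{s'}\psi_j^{s'}\Big\rangle
\]
is nonzero at the $s$-th unit vector. Therefore some $\lambda$ with positive entries is a root of none of these $S$ polynomials. Normalize the corresponding mixtures.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loop}]
\textbf{Sufficiency.} Suppose there is no feedback loop. Then $G$ is acyclic. At a regular profile, $P_i$ depends only on $\alpha_i$ and the multipliers of the in-neighbors of $i$. It is nondecreasing in $\alpha_i$ and tends to $0$ with $\alpha_i$. It is also continuous in $\alpha_i$, because $p_i$ has countably many discontinuities on each ray and the values have a density. Following a topological order of $G$, let $\alpha_i$ be the largest number in $(0,1]$ with $P_i\le B_i$. This defines an auto-bidding mechanism.

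Fix a player $i$, and compare her true report with another one. Let $U$ be the set of last players of sequences $i=i_0,\dots,i_k$ of distinct players, $k\ge1$, that satisfy the first two conditions of a loop. If $j\notin U\cup\{i\}$, then $p_j$ ignores $b_i$, and $j$ has no in-neighbor in $U\cup\{i\}$. By induction along the order, $\alpha_j$ is the same under both reports. If $j\in U$, then $h_i$ ignores the scale of $b_j$, since there is no loop. By Lemma \ref{lem:basic}(b), we may set $\alpha_j=1$ for all $j\in U$ without changing the outcome of $i$, almost surely. After this change she faces the same bids under both reports.

Let $(y,t)$ and $(y',t')$ be her true value and her payment under the two reports, and suppose $t'\le B_i$. Let $\alpha$ be her multiplier under the true report. Truthfulness at the bid $\alpha v_i$ gives $\alpha y-t\ge\alpha y'-t'$. Also $(1-\alpha)t=(1-\alpha)B_i\ge(1-\alpha)t'$. Adding the two gives $y-t\ge y'-t'$. Finally $t\le\min\{B_i,\alpha y\}$, so her truthful utility is nonnegative.

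\textbf{Necessity.} Take a shortest feedback loop, and name its players $0,\dots,k$. Minimality has three consequences.
\begin{enumerate}
\item[(i)] For $2\le m\le k$, $p_m$ ignores $b_0$. Otherwise $0,m,\dots,k$ is a shorter loop.
\item[(ii)] For $1\le j,m\le k$ with $j\notin\{m-1,m\}$, $p_m$ ignores the scale of $b_j$. Otherwise we get the shorter loop $0,\dots,j,m,\dots,k$ if $j<m-1$, and the shorter loop $m,\dots,j$ by Lemma \ref{lem:basic}(c) if $j>m$.
\item[(iii)] For $1\le j<k$, $h_0$ ignores the scale of $b_j$. Otherwise $0,\dots,j$ is a shorter loop.
\end{enumerate}
Choose $\ell$ with $D_{0,\ell}p_1\ne0$. For $1\le m\le k$, the function $p_m$ is not zero almost everywhere, so $D_mp_m\ne0$ by Lemma \ref{lem:basic}(a). By Lemma \ref{lem:test}, some smooth product density $\psi$ has nonzero pairing with each of
\begin{equation}\label{eq:list}
 D_{0,\ell}p_1,\qquad D_{m-1}p_m\ \ (2\le m\le k),\qquad D_mp_m\ \ (1\le m\le k),\qquad D_kh_0 .
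\end{equation}
Let $b$ be a random bid profile whose logarithm has density $\psi$. Obtain $b^{\epsilon,z}$ from $b$ by multiplying $b_{0,\ell}$ by $e^\epsilon$, and $b_m$ by $e^{z_m}$ for $1\le m\le k$. Define
\[
 F_m(\epsilon,z)=\E\,p_m(b^{\epsilon,z}),\qquad W(\epsilon,z)=\E\big[b_0\cdot x_0(b^{\epsilon,z})-p_0(b^{\epsilon,z})\big].
\]
For any locally bounded $g$, the map $(\epsilon,z)\mapsto\E g(b^{\epsilon,z})$ is a convolution with $\psi$. It is therefore smooth, and its partial derivatives at the origin are the pairings of $D_{0,\ell}g$ and $D_mg$ with $\psi$. So $F_m$ is smooth, and so is $W$, because $b_{0,\ell}=e^{-\epsilon}b^{\epsilon,z}_{0,\ell}$. Each $F_m$ is nonnegative and nondecreasing in $z_m$. By \eqref{eq:list}, $\partial F_m/\partial z_m>0$ and $F_m>0$ at the origin.

Now define the types. For $1\le m\le k$, let $v_m=2b_m$ and $B_m=F_m(0,0)$. For every other player $j$, including $0$, let $v_j=b_j$ and $B_j=3\,\E\|b_j\|_1$. Suppose player $0$ multiplies coordinate $\ell$ of her values by $e^\epsilon$, with $|\epsilon|$ small. The players outside $\{1,\dots,k\}$ cannot exhaust their budgets, so their multipliers are $1$. Write $\alpha_m=e^{z_m}/2$ for the rest.

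By (i) and (ii), $F_1$ is a function of $(\epsilon,z_1)$, and $F_m$ is a function of $(z_{m-1},z_m)$ for $m\ge2$. The implicit function theorem gives a smooth curve $z(\epsilon)$, with $z(0)=0$, on which $F_m=B_m$ and $\partial F_m/\partial z_m>0$ for all $m$. These are the only possible multipliers, by induction on $m$: a larger $z_m$ exceeds the budget, and a smaller one leaves slack while $\alpha_m<1$. Differentiating at the origin,
\[
 z_k'(0)=(-1)^k\,\frac{\langle D_{0,\ell}p_1,\psi\rangle\prod_{m=2}^k\langle D_{m-1}p_m,\psi\rangle}{\prod_{m=1}^k\langle D_mp_m,\psi\rangle}\ne0 .
\]
The value minus payment of player $0$ is $W(\epsilon,z(\epsilon))$. Truthfulness gives $W(\epsilon,0)\le W(0,0)$, so $\partial W/\partial\epsilon$ vanishes at the origin. Since $W(0,z)=\E h_0(b^{0,z})$, (iii) gives
\[
 \frac{\dif}{\dif\epsilon}W(\epsilon,z(\epsilon))\Big|_{\epsilon=0}=\langle D_kh_0,\psi\rangle\,z_k'(0)\ne0 .
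\]
So a small $\epsilon$ of the right sign strictly increases her utility.
\end{proof}

\section{Welfare of incentive compatible auto-bidding}\label{sec:welfare}

Without feedback loops, the players can be ordered so that each payment ignores all later bids. This is too restrictive to find the player with the highest value.

\begin{theorem}\label{thm:n}
With one item per round, no auto-bidding mechanism that is incentive compatible for utility maximizers with budgets has ratio less than $n$ on regular profiles. Ratio $n$ is attained by giving each player the fraction $1/n$ for free.
\end{theorem}
\begin{proof}
The second claim holds because $\min\{B_i,\E v_i/n\}\ge\min\{B_i,\E v_i\}/n$.

For the first, Theorem \ref{thm:loop} and Lemma \ref{lem:basic}(c) let us number the players so that $p_i$ ignores $b_j$ for all $j>i$. Let $a_i(b_{-i})=\lim_{b_i\downarrow0}x_i(b)$. We have $h_i(b)=\int_0^{b_i}x_i(s,b_{-i})\,\dif s$. Hence $h_i/b_i$ tends to $a_i$ as $b_i\downarrow0$, and its derivative in $b_i$ is $p_i/b_i^2$. Therefore
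\[
 x_i(b)-a_i(b_{-i})=\frac{p_i(b)}{b_i}+\int_0^{b_i}\frac{p_i(s,b_{-i})}{s^2}\,\dif s ,
\]
and the left side ignores $b_j$ for $j>i$.

Fix $\epsilon>0$. Let $v_j=s_j\xi_j$, where the $\xi_j$ are independent and uniform on $[1,1+\epsilon]$. Take $B_j>\E v_j$, so that all multipliers are $1$. The number $\E[x_i-a_i]$ is bounded, depends only on $s_1,\dots,s_i$, and is nondecreasing in $s_i$. Choose $s_1,\dots,s_n$ in turn so that each such number is within $\epsilon$ of its supremum over $s_i$. Some player $i$ then has $\E x_i\le1/n$. Now increase $s_i$ alone. This leaves $\E a_i$ unchanged, so $\E x_i\le1/n+\epsilon$ throughout. The liquid welfare is at most
\[
 (1+\epsilon)\Big(s_i(1/n+\epsilon)+\max_{j\ne i}s_j\Big),
\]
while $\OPT\ge s_i$. Let $s_i\to\infty$, and then $\epsilon\to0$.
\end{proof}

\section{A mechanism for mixed player models}\label{sec:mixed}

The loss in Theorem \ref{thm:n} comes from the architecture, and is not forced by incentive compatibility.

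\begin{theorem}\label{thm:mixed}
With one item per round, there is a mechanism that is incentive compatible for the class of all types $(v_i,B_i,c_i)$ and has ratio $12(1+\lceil\ln n\rceil)^2$.
\end{theorem}

Each player chooses from a menu that does not depend on her report. Feasibility follows because her best choice lies inside her bundle in one common auxiliary market. Let $q=1+\lceil\ln n\rceil$ and $K=2q$. For $b\in\R^n_{\ge0}$ put
\[
 R(b)=\|b\|_q/e,\qquad g_j(b)=(b_j/\|b\|_q)^{q-1}/e,\qquad g(0)=0 .
\]
Then $g$ is a subgradient of $R$, and $\sum_jb_jg_j=R$. H\"older's inequality gives $\sum_jg_j\le n^{1/q}/e\le1$. Each $g_j$ is homogeneous of degree zero and nonincreasing in the other coordinates.

Let $\alpha^*$ be the unique minimizer over $(0,1]^n$ of the strictly convex function
\[
 \E R(\alpha_1v_1,\dots,\alpha_nv_n)-K\sum_jB_j\ln\alpha_j .
\]
Let $x_j^*=g_j(\alpha_1^*v_1,\dots,\alpha_n^*v_n)$ and $y_j^*=\E[v_jx_j^*]$. The first-order conditions are
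\begin{equation}\label{eq:foc}
 \alpha_j^*y_j^*\le KB_j,\quad\text{with equality if }\alpha_j^*<1 .
\end{equation}

Fix a player $i$, and drop her index from $v_i,B_i,c_i,\alpha_i^*,x_i^*,y_i^*$. For a bounded measurable bid function $w\ge0$, define
\[
 \bar H(w)=\min_{\beta\in(0,1]^{n-1}}\Big\{\E R\big(w,(\beta_jv_j)_{j\ne i}\big)-K\sum_{j\ne i}B_j\ln\beta_j\Big\},\qquad H(w)=\bar H(w)-\bar H(0)\ge0 .
\]
The minimizer $\beta(w)$ is unique and satisfies the analogue of \eqref{eq:foc}. Let $x^w$ be the value of $g_i$ at the resulting bids, so that $x^{\alpha^*v}=x^*$. Joint convexity and the first-order conditions for $\beta(w)$ give $H(w')\ge H(w)+\E[(w'-w)x^w]$ for all $w'$. Hence the cost
\[
 \kappa(x)\coloneqq\sup_w\{\E[wx]-H(w)\}\ge0
\]
satisfies $\kappa(x^w)=\E[wx^w]-H(w)$. The \emph{menu} of $i$ consists of all outcomes $(\phi x,t)$, where $x$ is an allocation and
\[
 1/K\le\phi\le1,\qquad t\ge0,\qquad \phi\,(t+\kappa(x))\le t .
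\]
It depends only on the reports of the others. Finally, put $C(y)=\sup_{\alpha\ge0}\{\alpha y-H(\alpha v)\}$, so that $0\le C(\E[vx])\le\kappa(x)$.

\begin{lemma}\label{lem:frontier}
For each $y\in[0,y^*]$ there is an allocation $x_y\le x^*$ with $\E[vx_y]=y$ and $\kappa(x_y)=C(y)$. Moreover, $C(y^*)=\alpha^*y^*-H(\alpha^*v)\le(1-1/q)\,\alpha^*y^*$.
\end{lemma}
\begin{proof}
We first show that $x^{\alpha v}\le x^{\alpha'v}$ for $0<\alpha<\alpha'$. Let $\beta,\beta'$ be the two minimizers, and let $j$ attain $\lambda=\min_j\beta_j/\beta_j'$. Suppose $\lambda<\alpha/\alpha'$. Then $\beta_j<1$. Every bid in the first profile is at least $\lambda$ times the corresponding bid in the second, with equality for $j$. So $g_j$ is no larger in the first profile. The first-order conditions now give $KB_j\le\lambda KB_j$, a contradiction. Thus $\lambda\ge\alpha/\alpha'$, and the same comparison applied to $i$ proves the claim.

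Let $y(\alpha)=\E[vx^{\alpha v}]$. It is continuous for $\alpha>0$, because the unique minimizer is continuous in $\alpha$. We have $\kappa(x^{\alpha v})=\alpha y(\alpha)-H(\alpha v)\le C(y(\alpha))$, so equality holds. This covers all $y\in(y(0+),y^*]$. If $x\le\lim_{\alpha\downarrow0}x^{\alpha v}$, then $\kappa(x)\le\kappa(x^{\alpha v})\le\alpha y(\alpha)$ for every $\alpha>0$, so $\kappa(x)=0$. Multiples of this limit cover the remaining $y$.

For the last claim, let $u=(b_i/\|b\|_q)^q$. Then
\[
 R(b)-R(0,b_{-i})=R(b)\big(1-(1-u)^{1/q}\big)\ge R(b)\,u/q=b_ig_i(b)/q .
\]
Bounding $\bar H(0)$ by its objective at $\beta(\alpha^*v)$ gives $H(\alpha^*v)\ge\alpha^*y^*/q$.
\end{proof}

The function $C$ is finite, convex and lower semicontinuous on $[0,y^*]$, hence continuous there. So the set
\[
 \Gamma=\big\{(y,\phi,t):\ 0\le y\le y^*,\ \ 1/K\le\phi\le1,\ \ 0\le t\le\min\{B,\phi y\},\ \ \phi(t+C(y))\le t\big\}
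\]
is compact, and it contains $(0,1,0)$. The mechanism maximizes $\phi y-ct$ over $\Gamma$, and gives player $i$ the outcome $(\phi x_y,t)$.

\begin{lemma}\label{lem:best}
This outcome maximizes the reported utility of $i$ over her whole menu.
\end{lemma}
\begin{proof}
The outcome is in the menu by Lemma \ref{lem:frontier}. Take any menu entry $(\phi x,t)$ of finite utility, and let $y=\E[vx]$. If $y\le y^*$, then $(y,\phi,t)\in\Gamma$. Suppose $y>y^*$, and write $C^*=C(y^*)$. Then
\begin{equation}\label{eq:slope}
 C(y)\ge\alpha^*y-H(\alpha^*v)=C^*+\alpha^*(y-y^*)>0 .
\end{equation}
So $t>0$, and $t+C(y)\le t/\phi\le\min\{y,KB\}$. We claim that $t+C^*\le\alpha^*y^*$. If $\alpha^*=1$, this follows from \eqref{eq:slope} and $t+C(y)\le y$. If $\alpha^*<1$, it follows from $t+C(y)\le KB=\alpha^*y^*$. The claim and \eqref{eq:slope} give $(t+C(y))/y\ge(t+C^*)/y^*$. Put $\phi'=t/(t+C^*)\in[\phi,1]$. Then
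\[
 \phi'y^*\ge\frac{ty}{t+C(y)}\ge\phi y .
\]
So $(y^*,\phi',t)\in\Gamma$ gives at least the same value for the same payment.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixed}]
Incentive compatibility follows from Lemma \ref{lem:best}. The allocation is feasible because player $i$ receives at most $x_i^*$.

Consider $y=y^*$, $\phi=1/K$ and $t=C(y^*)/(K-1)$. By Lemma \ref{lem:frontier},
\[
 t\le\frac{K-2}{K(K-1)}\,\alpha^*y^* .
\]
By \eqref{eq:foc}, this point lies in $\Gamma$. Its utility is at least $y^*/K-t\ge y^*/K^2$, so the player receives value at least $y^*/K^2$. Also $B\ge\alpha^*y^*/K$. The liquid welfare is therefore at least $A/K^2$, where
\[
 A=\sum_j\alpha_j^*y_j^*=\E R(\alpha_1^*v_1,\dots,\alpha_n^*v_n).
\]
In any allocation, the players with $\alpha_j^*<1$ contribute at most their budgets, which sum to at most $A/K$. The others contribute at most $\E\max_j\alpha_j^*v_j\le eA$. Since $K\ge4$, we get $\OPT\le3A$, and the ratio is $3K^2=12q^2$.
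\end{proof}

\section{Value maximizers with ROI constraints}\label{sec:roi}

For the first example of \cite{NT}, we can come much closer to a constant. Let $\log^*s=0$ for $s\le1$, and $\log^*s=1+\log^*(\log_2s)$ otherwise.

\begin{theorem}\label{thm:roi}
With one item per round, there is a mechanism that is incentive compatible for value maximizers with ROI constraints and no budgets, and whose revenue is always at least
\[
 \frac{\OPT}{2\cdot10^5\,(\log^*n+3)},\qquad\text{where }\OPT=\E\max_iv_i .
\]
\end{theorem}

Facing posted prices, a value maximizer spends her surplus from cheap rounds on overbidding in other rounds. The next lemma removes the overbidding by shrinking her whole allocation by one factor $\theta$.

\begin{lemma}\label{lem:throttle}
Suppose that in each round a player is offered quantities $w(\pi)\ge0$, of bounded total, at finitely many unit prices $\pi\ge0$, independently of her report. For a report $v$, let
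\[
 a=\sum_{\pi<v}w(\pi),\qquad S=\E\sum_\pi w(\pi)(v-\pi)^+,\qquad Y=\E[va],\qquad\theta=S/Y\in[0,1],
\]
with $\theta=0$ if $Y=0$. For any constant $Z>0$, allocating $\theta a/Z$ and charging $S/Z$ is incentive compatible for her.
\end{lemma}
\begin{proof}
The true report gives value $S/Z$, equal to the payment. Mark the quantities of another report with primes, and assume $\theta'>0$. Let $\Delta=\E[(v-v')a']$. Her value from that report is $(S'+\theta'\Delta)/Z$, and she pays $S'/Z$. So her constraint requires $\Delta\ge0$. Convexity of $v\mapsto(v-\pi)^+$ gives $S\ge S'+\Delta\ge S'+\theta'\Delta$.
\end{proof}

It remains to choose the offers. They must allow for the rivals' factors $\theta_j$, but those factors depend on the player's own report. We therefore build an auxiliary market that changes little when any one player is removed.

\paragraph{The auxiliary market.}
Prices $\pi$ range over the integer powers of $2$. In a given round, player $j$ is \emph{near} $\pi$ if $\pi<v_j\le4\pi$, and \emph{above} $\pi$ if $v_j>4\pi$. Let $r(\pi)$ be the number of players above $\pi$, and set
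\[
 m_j(\pi)=\min\{1,(v_j/\pi-1)^+\},\qquad m(\pi)=\sum_jm_j(\pi),\qquad Q(\pi)=4^{r(\pi)}+m(\pi),
\]
\[
 \tau_j=\sum_{\pi<v_j}\pi\,\frac{m_j(\pi)}{m(\pi)},\qquad T_j=\E\tau_j .
\]
For $\mu\in[0,1]^n$, define
\[
 w(\pi)=\frac1{Q(\pi)+\sum_{j\text{ near }\pi}\mu_j},\qquad V_j=\E\sum_{\pi:\,j\text{ near }\pi}\pi\,w(\pi).
\]
Let $\delta=1/48$. Call $\mu$ \emph{admissible} if every player's \emph{spending} $\mu_jV_j$ is at most her \emph{allowance} $\delta T_j$. Spending is continuous in $\mu$ and nonincreasing in the other players' coordinates. So the admissible set is compact, contains $0$, and is closed under coordinatewise maximum. It therefore has a greatest element. There, every player with $\mu_j<1$ spends exactly her allowance, since otherwise $\mu_j$ could be raised. From now on $\mu$, $w$ and $V_j$ refer to this element.

A superscript $-i$ denotes the same construction without player $i$. We have $\sum_j\tau_j=\sum_{\pi<\max_jv_j}\pi$, which does not increase when a player is removed. Hence
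\begin{equation}\label{eq:shares}
 \sum_jT_j\le2\,\OPT,\qquad T_j^{-i}\ge T_j,\qquad\sum_{j\ne i}(T_j^{-i}-T_j)\le T_i .
\end{equation}

\paragraph{The mechanism.}
In each round, player $i$ is offered the quantity $w^{-i}(\pi)$ at every price in
\[
 \Pi_i=\{\pi:\ \pi/2<v_j\le4\pi\text{ for some }j\ne i\}.
\]
If all other values are zero, she is instead offered quantity $1$ at price $0$. Apply Lemma \ref{lem:throttle} with $Z=(260/\delta)(\log^*n+3)$. Write $a_i,S_i,Y_i,\theta_i$ for her quantities, and $s_i$ for her surplus in one round, so that $S_i=\E s_i$.

If $\pi/2<v_j\le4\pi$, then $j$ is not above $\pi$, but is above every price at most $\pi/8$. Consequently:
\begin{equation}\label{eq:three}
 \text{each value of $r^{-i}$ occurs at most three times on $\Pi_i$, and likewise $r$ on $\textstyle\bigcup_i\Pi_i$.}
\end{equation}
In particular, the total quantity offered to $i$ is at most $3\sum_{r\ge0}4^{-r}=4$.

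\begin{lemma}\label{lem:stable}
For every $i$, we have $w^{-i}\le5w$ and $\E\sum_\pi\pi\,(w(\pi)-w^{-i}(\pi))^+\le\delta T_i$.
\end{lemma}
\begin{proof}
If $i$ is near $\pi$, then $Q+\mu_i\le Q^{-i}+2\le5Q^{-i}$. Otherwise $Q\le4\cdot4^{r^{-i}}+m^{-i}+1\le5Q^{-i}$. So in the market without $i$, the vector $(\mu_j/5)_{j\ne i}$ gives quantities at most $5w$. It is admissible there because $T_j^{-i}\ge T_j$. Thus $\mu_j^{-i}\ge\mu_j/5$, and $w^{-i}\le5w$.

Now take the market with all players, and raise the allowance of each $j\ne i$ to $\delta T_j^{-i}$. Let $\tilde\mu$ be its greatest admissible vector, with quantities $\tilde w$. Both $\mu$ and $\mu^{-i}$, extended by $0$, are admissible there; for the latter we use $Q\ge Q^{-i}$. Hence $\tilde\mu$ dominates both, and $\tilde w\le\min\{w,w^{-i}\}$.

Compare spending under $\tilde\mu$ and under $\mu$. If $\mu_j<1$, the spending of $j$ rises by at most the rise in her allowance. If $\mu_j=1$, it does not rise. By \eqref{eq:shares}, total spending rises by at most $\delta T_i$. But total spending equals $\E\sum_\pi\pi(1-Qw)$. Therefore
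\[
 \E\sum_\pi\pi\,Q\,(w-\tilde w)\le\delta T_i .
\]
The second claim follows, since $Q\ge1$.
\end{proof}

\begin{lemma}\label{lem:cover}
For every $i$, we have $\theta_i\le26\mu_i/\delta$.
\end{lemma}
\begin{proof}
We first show that $s_i\le23\tau_i$ in every round. Assume $v_i>0$. If all other values are zero, then $s_i=v_i\le\tau_i$. Otherwise let $\pi'$ be the price in $[v_i/4,v_i/2)$, and let $k$ be the number of other players with value greater than $\pi'$. The term of $\pi'$ gives $\tau_i\ge v_i/(4(1+k))$. Every price $\pi\le\pi'/4$ has $r^{-i}(\pi)\ge k$. By \eqref{eq:three}, these prices carry total quantity at most $4\cdot4^{-k}\le4/(1+k)$, so they contribute at most $16\tau_i$. Every other price $\pi<v_i$ is at least $v_i/8$. For these, $v_i-\pi\le7\pi m_i(\pi)$ and $w^{-i}\le1/(1+m^{-i})\le1/m$. They contribute at most $7\tau_i$.

Next we show that $Y_i\ge V_i-3T_i$. Suppose $i$ is near $\pi$ and $\pi\notin\Pi_i$. Then $m_i(\pi/2)=1$ and $m(\pi/2)=r(\pi)+1\le4^{r(\pi)}$, so
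\[
 \pi w(\pi)\le2\cdot\frac\pi2\cdot\frac{m_i(\pi/2)}{m(\pi/2)} .
\]
Such prices contribute at most $2T_i$ to $V_i$. By Lemma \ref{lem:stable}, the prices in $\Pi_i$ contribute at most $Y_i+\delta T_i$.

Together these give $\theta_iV_i\le S_i+3T_i\le26T_i$. If $\mu_i=1$, there is nothing to prove. If $\mu_i<1$, then $V_i>0$ and $\mu_iV_i=\delta T_i$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:roi}]
The offers to a player do not depend on her report, so Lemma \ref{lem:throttle} gives incentive compatibility.

\textbf{Feasibility.} Fix a round. We show that $\sum_i\theta_ia_i\le Z$. If at most one value is positive, the sum is at most $1$. Otherwise, each term $\theta_iw^{-i}(\pi)$ has $i$ above or near $\pi$.

If $i$ is above $\pi$, then $w^{-i}(\pi)\le4^{1-r(\pi)}$. By \eqref{eq:three}, these terms sum to at most $3\sum_{r\ge1}r4^{1-r}<6$.

If $i$ is near $\pi$, Lemmas \ref{lem:stable} and \ref{lem:cover} give $\theta_iw^{-i}\le(130/\delta)\mu_iw$. Exactly $r(\pi/4)-r(\pi)$ players are near $\pi$, so
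\[
 \sum_{i\text{ near }\pi}\mu_iw(\pi)\le\min\Big\{1,\ \frac{r(\pi/4)-r(\pi)}{4^{r(\pi)}}\Big\}.
\]
Treat the even and the odd powers of $2$ separately. In either class, $r$ takes values $0=r_0<r_1<\dots<r_J\le n$ as the price falls. The bounds above sum to at most $\sum_{j<J}\min\{1,r_{j+1}4^{-r_j}\}$. The indices with $r_{j+1}\le2^{r_j}$ contribute at most $\sum_j2^{-r_j}\le2$. Every other index has $\log^*r_{j+1}\ge1+\log^*r_j$, so there are at most $\log^*n$ of them. In total,
\[
 \sum_i\theta_ia_i\le6+(260/\delta)(\log^*n+2)\le Z .
\]

\textbf{Revenue.} Fix a round whose highest value $M=v_i$ is positive, and let $\pi^*$ be the price in $[M/4,M/2)$.

Case 1: all other values are at most $\pi^*/2$. If they are all zero, then $s_i=M$. Otherwise let $M'$ be the largest of them. The price in $[M',2M')$ belongs to $\Pi_i$, is less than $M/2$, and has $w^{-i}=1$. So $s_i\ge M/2$.

Case 2: some other value exceeds $\pi^*/2$. Then $\pi^*\in\Pi_j$ for every $j$ near $\pi^*$. At $\pi^*$ we have $r=0$ and $m\ge1$, so $m\ge Q/2$. Evaluating everything at $\pi^*$,
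\[
 \sum_js_j\ \ge\ \pi^*\sum_jm_jw^{-j}\ \ge\ \frac{\pi^*}2\Big(1-\sum_{j\text{ near }\pi^*}\mu_jw\Big)-\pi^*\sum_j(w-w^{-j})^+ .
\]

In both cases,
\[
 \sum_js_j\ \ge\ \frac M8-\frac12\sum_j\ \sum_{\pi:\,j\text{ near }\pi}\mu_j\pi w(\pi)-\sum_j\sum_\pi\pi\,(w(\pi)-w^{-j}(\pi))^+ .
\]
Take expectations, and use admissibility, Lemma \ref{lem:stable} and \eqref{eq:shares}:
\[
 \sum_jS_j\ \ge\ \frac{\OPT}8-\frac{3\delta}2\sum_jT_j\ \ge\ \Big(\frac18-3\delta\Big)\OPT=\frac{\OPT}{16}.
\]
The revenue is $\sum_jS_j/Z$, and $16Z=199680\,(\log^*n+3)$.
\end{proof}

\end{document}
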